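# Lower Bounds for Regularized Least-Squares Temporal Difference Learning with Gaussian Irrelevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The $l_1$ regularized temporal difference fixed point of Kolter and Ng (2009) tolerates many irrelevant features in experiments. We determine how far this tolerance extends for one on-policy trajectory of length $m\to\infty$, when a fixed basis is joined by $k\sim\rho m$ independent stationary Gaussian features. We compute the exact limiting error for the $l_1$ penalty $\beta=b\sqrt m$, which selects about $\lambda m$ irrelevant features for some $\lambda\in(0,1)$, and for a general class of separable convex penalties at the same scale. Three lower bounds follow. First, the $l_1$ error vanishes as $\rho\to\infty$ on all exactly representable problems if and only if the noise is uncorrelated in time. Second, for every discount factor and every $\lambda$, correlated noise can make the error arbitrarily large, even when the basis is bounded and the value function is one of its elements. Third, for uncorrelated noise and a nondegenerately misspecified basis, the best excess error is of order $1/\log\rho$ for $l_1$ and of order $1/\rho$ over the whole class, with sharp constants.

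## 1. Introduction

In reinforcement learning with linear value function approximation, it is convenient to supply many candidate features and let the algorithm choose. Kolter and Ng (2009) add an $l_1$ penalty to the fixed point of Least-Squares Temporal Difference learning (LSTD) for this purpose, and compute the result with their LARS-TD algorithm. Their evidence for robustness comes from a chain domain with appended Gaussian noise features, where they report similar performance over a wide range of penalties. Irrelevant measurements in a control problem, however, usually persist from one step to the next.

In this paper we show that insensitivity to the penalty is special to noise that does not persist. We study one on-policy trajectory, with proportionally many stationary Gaussian noise features and an $l_1$ parameter of order $\sqrt m$. In this regime the noise features pass the temporal difference errors through a linear filter, which we compute. For white noise the filter is an eligibility trace and creates no bias on representable problems. For every other spectrum it mixes in past errors, which can be correlated with the current state. The resulting bias can be arbitrarily large under $l_1$, and no convex penalty in our class removes it.

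The restriction on the scale is necessary. If $\sqrt m\ll\beta\ll m$, we show that the $l_1$ fixed point converges to the ordinary LSTD solution. For a misspecified basis and white noise, however, the scale $\sqrt m$ can be strictly better, and we determine the smallest error attainable there.

Section 2 gives the model. Section 3 contains the limit theorem and the general lower bounds. Section 4 presents two examples, including the one with unbounded error. Section 5 discusses related work and Section 6 concludes. The full proof of the limit theorem is in the appendix.

## 2. Background and Preliminaries

A fixed policy induces a finite irreducible Markov chain $(s_t)_{t\in\mathbb Z}$, which we take to be stationary. The reward is $R$, the discount factor is $\gamma\in(0,1)$, and the value function is $V$. We write $\|\cdot\|$ for the stationary $L^2$ norm and $|\cdot|$ for the Euclidean norm.

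The *basis* is a map $\phi$ from states to $\mathbb R^d$ with $E[\phi\phi^T]\succ0$. Its temporal difference (TD) errors are
$$\delta_t(w)=R(s_t)+\gamma\phi(s_{t+1})^Tw-\phi(s_t)^Tw .$$
We assume that $E\,\delta_0(w)^2>0$ for all $w$, which excludes only noiseless problems. A problem is *representable* if $V=\phi^Tw^*$ for some $w^*$.

The $k$ *irrelevant features* are independent copies of a centered stationary Gaussian sequence, independent of the chain. The sequence has absolutely summable covariances $c_n$ with $c_0=1$, and its spectral density $f(z)=\sum_nc_nz^n$ is positive on the unit circle. The noise is *white* if $f\equiv1$. This is the noise of the chain experiment when it is redrawn at each step, as in Geist et al. (2012).

We observe $m$ consecutive steps and let $m\to\infty$ with $k/m\to\rho\in(0,\infty)$. The chain, the basis and $f$ stay fixed. Any limit in $\rho$ is taken afterwards.

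### 2.1. Review of Regularized Fixed Points

Let $X=[\tilde\Phi\;\;G]\in\mathbb R^{m\times(d+k)}$ contain the sampled basis and irrelevant features, and let $\tilde R$ contain the rewards. The matrix of next-state features is $SX$, where $(Sv)_t=v_{t+1}$ for $t<m$ and $(Sv)_m=0$. Thus, following Ghavamzadeh et al. (2011), we do not bootstrap beyond the end of the trajectory. A regularized fixed point is a vector $\hat q=(\hat w,\hat\theta)$ satisfying
$$\hat q\in\arg\min_q\ \tfrac12\big|Xq-(\tilde R+\gamma SX\hat q)\big|^2+\sum_jh(\sqrt m\,q_j).\tag{1}$$

We call $h:\mathbb R\to\mathbb R$ *admissible* if it is convex and even, $h(0)=0<h(x)$ for $x\ne0$, and $h(x)/x^2\to\alpha/2$ as $x\to\infty$ for some finite $\alpha\ge0$. In the notation of Kolter and Ng, $h(x)=b|x|$ is $l_1$ regularization with $\beta=b\sqrt m$, and $h(x)=\alpha x^2/2$ is $l_2$ regularization with $\beta=\alpha m$. The elastic net is admissible. So are Huber penalties, which are quadratic near zero and linear beyond.

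The fitted values of a convex penalized regression are nonexpansive in the target, so (1) has a solution by the contraction principle. Our results hold simultaneously for all solutions, and hence for any that LARS-TD returns. At a fresh state with fresh noise, the mean squared error of the estimated value is
$$\|\phi^T\hat w-V\|^2+|\hat\theta|^2.\tag{2}$$

## 3. Regularized Fixed Points with Irrelevant Features

We first define the limit of (1). Write $\langle g\rangle$ for the average of $g$ over the unit circle. Let $U$ be the unitary operator that advances a square-integrable function of the trajectory by one step, so that $U\delta_0=\delta_1$. For continuous $g$, the operator $g(U)$ is defined by the spectral theorem.

For $\kappa\ge0$ put
$$\mu(z)=(1-\gamma z)f(z),\qquad K(z)=\frac1{1+\kappa\mu(z)},\qquad \chi=\langle\mu K\rangle,\qquad\lambda=\kappa\chi .$$
Let $\bar w$ solve the filtered LSTD equation
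$$E\big[\phi(s_0)\,K(U)\delta_0(\bar w)\big]=\alpha\bar w,\tag{3}$$
and set
$$A=\chi^{-2}\big\|(\sqrt f K)(U)\,\delta_0(\bar w)\big\|^2,\qquad B=\chi^{-2}\langle|\mu K|^2\rangle .$$
Lemma A.1 shows that these quantities are continuous in $\kappa$ and satisfy
$$\chi\asymp\frac1{1+\kappa},\qquad A\asymp1,\qquad\lambda<1,\qquad\lambda B<1,\qquad\lim_{\kappa\to\infty}\lambda=1 .\tag{4}$$
The implied constants do not depend on $\kappa$, $h$ or $\rho$.

### 3.1. General Convex Regularization

Let $\eta(y)=\arg\min_x\{\frac\chi2(x-y)^2+h(x)\}$. This function is odd, and $0\le\eta'\le1$. With $Z$ a standard Gaussian, consider the following equations for $\kappa$, $\sigma$ and $N$:
$$\lambda=\rho\,E\eta'(\sigma Z),\qquad N=\rho\,E\eta(\sigma Z)^2,\qquad\sigma^2=A+BN.\tag{5}$$

**Theorem 3.1** *In the model of Section 2, for every admissible $h$, the system (5) has a solution with $\kappa,\sigma,N>0$. For any such solution,*
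$$\hat w\to\bar w,\qquad|\hat\theta|^2\to N$$
*in probability, uniformly over the fixed points (1). If $h(x)=b|x|$, the number $p$ of selected irrelevant features satisfies $p/m\to\lambda$.*

**Proof (Outline)** An approximate message passing iteration produces vectors with the stated limits. The inequality $\lambda B<1$ makes successive iterates approach each other, so they nearly satisfy the optimality conditions of (1). Since $I-\gamma S$ is positive definite, their fitted values are close to those of every exact fixed point. Since $\lambda<1$, a singular value bound for submatrices transfers this closeness to the weights. The appendix gives the complete proof. □

The error (2) therefore converges to
$$\mathrm{Err}(h,\rho)=\|\phi^T\bar w-V\|^2+N .$$
Define $\omega=E\eta(\sigma Z)^2/(\sigma^2E\eta'(\sigma Z))$. Then $N=\lambda\omega\sigma^2$, and
$$N=\frac{\lambda\omega A}{1-\lambda\omega B},\qquad\frac\lambda\rho\le\omega\le1.\tag{6}$$
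The upper bound on $\omega$ follows from the Gaussian Poincaré inequality. The lower bound follows from $\sigma E\eta'(\sigma Z)=E[Z\eta(\sigma Z)]$ and Cauchy–Schwarz.

### 3.2. $l_1$ Regularization

**Lemma 3.2** *For $h(x)=b|x|$ the following hold.*

*(a) $\omega\log(\rho/\lambda)\to1$ as $\rho/\lambda\to\infty$.*

*(b) Every $\lambda\in(0,\min\{1,\rho\})$ is attained by some $b>0$.*

*(c) For fixed $b$, as $\rho\to\infty$, we have $\lambda\to1$ and $N\to0$.*

**Proof** Here $\eta$ is soft thresholding at $b/\chi$. With $\tau=b/(\chi\sigma)$,
$$\Pr(|Z|>\tau)=\lambda/\rho,\qquad\omega=E\big[(|Z|-\tau)^2\ \big|\ |Z|>\tau\big].$$
The Gaussian tail estimates $\tau^2\sim2\log(\rho/\lambda)$ and $\omega\sim2/\tau^2$ give (a).

For (b), choose $\kappa$ giving the desired $\lambda$. Determine $\tau$ and $\omega$ from the display, and set $\sigma^2=A/(1-\lambda\omega B)$ and $b=\chi\sigma\tau$. These values solve (5).

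For (c), we have $\tau\to\infty$ and $\omega\to0$, so $N\to0$ by (4) and (6). Since $\sigma^2\ge A$ is bounded below, $\chi=b/(\sigma\tau)\to0$. Hence $\kappa\to\infty$ and $\lambda\to1$. □

The next statement, proved in the appendix, shows that the effect of the noise ends at the scale $\sqrt m$.

**Proposition 3.3** *In the same model, suppose the $l_1$ parameter satisfies $\beta/\sqrt m\to\infty$ and $\beta/m\to0$. Then, in probability, $p/m\to0$, $|\hat\theta|\to0$, and $\hat w$ converges to the LSTD solution $w_{\rm TD}$ of $E[\phi(s_0)\delta_0(w)]=0$.*

### 3.3. White Noise, Correlated Noise, and Bias

Suppose first that $f\equiv1$. Then $\mu K$ is analytic in the disc, and its average is its value at zero. Thus $\chi=1/(1+\kappa)=1-\lambda$ and $K=(1-\lambda)/(1-\gamma\lambda z)$. We obtain
$$E\Big[\phi(s_0)\sum_{n\ge0}(\gamma\lambda)^n\delta_n(\bar w)\Big]=a\bar w,\qquad A=\Big\|\sum_{n\ge0}(\gamma\lambda)^n\delta_n(\bar w)\Big\|^2,\tag{7}$$
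where $a=\alpha/(1-\lambda)$. For $l_1$ this is the LSTD($\lambda$) equation (Boyan, 2002), with $\lambda$ the limit of $p/m$. It involves only present and future TD errors. No other spectrum has this property.

**Theorem 3.4** *Fix $\gamma$ and $f$ as in Section 2.*

*(a) If $f\equiv1$ and $\alpha=0$, then $\bar w=w^*$ on every representable problem.*

*(b) If $f\not\equiv1$, there is a representable problem with an orthonormal $\pm1$-valued basis, and a constant $c>0$, such that*
$$\|\phi^T\bar w-V\|\ge c\lambda\quad\text{for every admissible }h\text{ and every }\rho .$$

*Consequently, for any fixed $b>0$, the $l_1$ error tends to zero as $\rho\to\infty$ on all representable problems if and only if $f\equiv1$.*

**Proof** For $n\ge0$, Bellman's equation gives $E[\delta_n(w^*)\mid s_0]=0$. So $w^*$ solves (7), which proves (a).

For (b), let $\ell_j=\langle z^jK\rangle$ be the coefficient of $z^{-j}$ in $K$. We claim that for some $n$ and $c_1>0$,
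$$|(\ell_1,\dots,\ell_n)|\ge\frac{c_1\kappa}{(1+\kappa)^2}\quad\text{for all }\kappa\ge0.\tag{8}$$
Put $u=\kappa/(1+\kappa)$, $D_u=1-u+u\mu$ and $F_u=(1-\mu)/D_u$. Then $K=1-u+u(1-u)F_u$, and $F_u$ depends continuously on $u\in[0,1]$.

Suppose some $F_u$ has no Fourier coefficients of negative index. If $u=0$, the same holds for $\mu$. If $u>0$, then $1/D_u=1+uF_u$ extends analytically to the disc. Its real part is positive on the circle, and hence inside, so $D_u$ and $\mu$ also extend analytically. In either case the real function $f=\mu/(1-\gamma z)$ has no coefficients of negative index. It is then constant, a contradiction. Compactness of $[0,1]$ now gives (8).

Let $(\varepsilon_t)$ be independent uniform signs, and take
$$s_t=(\varepsilon_t,\dots,\varepsilon_{t-n+1}),\qquad\phi(s_t)=(1,s_t),\qquad R(s_t)=1-\gamma+\varepsilon_t .$$
Then $V(s_t)=1+\varepsilon_t$, $w^*=(1,1,0,\dots,0)$ and $\delta_0(w^*)=\gamma\varepsilon_1$. Equation (3) becomes
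$$(H+\alpha I)(\bar w-w^*)=\gamma(0,\ell_1,\dots,\ell_n)-\alpha w^*,$$
where $H$ is the matrix of Lemma A.1, of norm $O(1/(1+\kappa))$.

Write $\ell=(\ell_1,\dots,\ell_n)$. The right side has norm at least $\alpha$, from its first coordinate, and at least $\gamma|\ell|-\sqrt2\alpha$. Its norm is therefore at least $(\gamma|\ell|+\alpha)/4$. By (8) and (4),
$$|\bar w-w^*|\ge c_2\,\frac{\kappa/(1+\kappa)^2+\alpha}{1/(1+\kappa)+\alpha}\ge\frac{c_2\kappa}{1+\kappa}\ge c\lambda .$$
The last assertion follows from Lemma 3.2(c). □

### 3.4. The Best Possible Penalty under White Noise

We now allow a misspecified basis. Let $w^\circ$ minimize $\|\phi^Tw-V\|$, and define
$$\mathcal E(h,\rho)=\mathrm{Err}(h,\rho)-\|\phi^Tw^\circ-V\|^2=\|\phi^T(\bar w-w^\circ)\|^2+N,$$
$$\sigma_\circ^2=E\Big(\sum_{n\ge0}\gamma^nR(s_n)-\phi(s_0)^Tw^\circ\Big)^2 .$$

Let $w_{\lambda,a}$ solve the first equation of (7), with $w_{\lambda,\infty}=0$. The function $(1-\gamma z)/(1-\gamma\lambda z)$ has positive real part on the circle. Hence $w_{\lambda,a}$ is well defined and continuous on $[0,1]\times[0,\infty]$. At $\lambda=1$ the sum in (7) telescopes. So $w_{1,0}=w^\circ$, and the corresponding value of $A$ is $\sigma_\circ^2>0$.

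We call the basis *nondegenerately misspecified* if $w_{\lambda,a}\ne w^\circ$ for all $\lambda<1$ and $a\in[0,\infty]$. In words, neither a partial trace nor shrinkage happens to give the best approximation exactly.

**Theorem 3.5** *Suppose the noise is white and the basis is nondegenerately misspecified. As $\rho\to\infty$,*
$$\inf_{b>0}\mathcal E(b|\cdot|,\rho)\sim\frac{\sigma_\circ^2}{\log\rho},\qquad\inf_{h\ \rm admissible}\mathcal E(h,\rho)\sim\frac{\sigma_\circ^2}{\rho}.$$
*Huber penalties attain the second rate and constant. For $l_2$ penalties, $\bar w\to0$ under every choice of $\alpha$.*

**Proof** We start with the upper bounds. By continuity, choose $\lambda=\lambda(\rho)<1$ tending to one so quickly that $\|\phi^T(w_{\lambda,0}-w^\circ)\|^2=o(1/\rho)$. Then $A\to\sigma_\circ^2$. Lemma 3.2 and (6) give an $l_1$ penalty with $N\sim\sigma_\circ^2/\log\rho$.

Next let $\eta_0$ be the odd continuous function with slope $r\in(0,1)$ on $[-T,T]$ and slope one elsewhere. For large $T$, choose $r$ so that $E\eta_0'(Z)=\lambda/\rho$. Put $\omega=E\eta_0(Z)^2/E\eta_0'(Z)$ and $\sigma^2=A/(1-\lambda\omega B)$. Then $\sigma\eta_0(y/\sigma)$ is the function $\eta$ of the Huber penalty with
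$$h'(x)=\chi(1-r)\min\{x/r,\ \sigma T\}\qquad(x\ge0),$$
and (5) holds. As $T\to\infty$ we have $r\to\lambda/\rho$ and $\omega\to\lambda/\rho$. Taking $T$ large enough for each $\rho$ gives $N\sim\sigma_\circ^2/\rho$.

For the lower bounds, take any penalties with $\mathcal E\to0$. Then $\bar w\to w^\circ$. Nondegeneracy and compactness force $\lambda\to1$, so $A\to\sigma_\circ^2$ by (7). By (6), $N\ge\lambda\omega A$. Now use $\omega\ge\lambda/\rho$ in general, and Lemma 3.2(a) for $l_1$.

For $l_2$, (5) gives $\chi/(\chi+\alpha)=\lambda/\rho$. Hence $a=\rho/\lambda-1\to\infty$. □

## 4. Examples

### 4.1. Cycle domain with persistent irrelevant features

Our first example shows that the bias of Theorem 3.4 has no upper bound in terms of the discount factor, the rewards and the size of the basis functions.

Let $x_t$ be simple random walk on a cycle of length $n\ge5$, where $\nu=\cos(2\pi/n)\ge\gamma$. Put
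$$\psi_t=\sqrt2\cos(2\pi x_t/n),\qquad\iota_t=\frac{\psi_t-\nu\psi_{t-1}}{\sqrt{1-\nu^2}} .$$
The variable $\iota_t$ equals $\sqrt2\sin(2\pi x_{t-1}/n)$ times a fresh uniform sign. Take
$$s_t=(x_{t-1},x_t),\qquad\phi(s_t)=(\iota_t,\psi_{t-1}),\qquad R(s_t)=\iota_t .$$
The basis is orthonormal with entries bounded by $\sqrt2$. Future rewards have conditional mean zero, so $V$ is the first basis function and $\|V\|=1$. Give the irrelevant features the autocorrelation of $\psi_t$, namely $c_j=\nu^{|j|}$.

**Theorem 4.1** *On this domain, every admissible penalty with $\alpha=0$ satisfies*
$$\|\phi^T\bar w-V\|\ge\gamma\lambda\cot(2\pi/n).$$
*In particular, fix $\gamma$, $\rho$ and $\lambda\in(0,\min\{1,\rho\})$. For each $n$ some $l_1$ parameter $\beta=b\sqrt m$ gives $p/m\to\lambda$, and its limiting error tends to infinity with $n$.*

**Proof** Here $f=(1-\nu^2)/((1-\nu z)(1-\nu/z))$. With $r=\kappa(1-\nu^2)$,
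$$K=\frac{(1-\nu z)(1-\nu/z)}{D(z)},\qquad D(z)=(1-\nu z)(1-\nu/z)+r(1-\gamma z).$$
The concave quadratic $zD(z)$ is negative at $0$, positive at $\nu$ and nonnegative at $1/\nu$. Therefore
$$D(z)=\frac\nu\zeta(1-\zeta/z)(1-\zeta'z),\qquad0<\zeta<\nu,\quad0<\zeta'\le\nu .$$
We compute $\lambda=\langle r(1-\gamma z)/D\rangle$ from the residue at $\zeta$, and then use $D(\zeta)=0$:
$$\lambda=\frac{r\zeta(1-\gamma\zeta)}{\nu(1-\zeta\zeta')}=\frac{(\nu-\zeta)(1-\nu\zeta)}{\nu(1-\zeta\zeta')}\le\frac{\nu-\zeta}\nu.\tag{9}$$

Let $y_t=\psi_t/\sqrt{1-\nu^2}$. It lies in the span of the basis, and $\iota_t=y_t-\nu y_{t-1}$. Consider the estimate $\iota_t-ey_t$ with $e=\gamma(\nu-\zeta)/(1-\gamma\zeta)$. Its TD error is
$$\delta_0=\big[\gamma(U-\nu)+e(1-\gamma U)\big]y_0=\gamma(1-e)(U-\zeta)y_0 .$$
Hence $K(U)\delta_0$ is a multiple of $(1-\nu U)(1-\zeta'U)^{-1}\iota_1$. This is a combination of $\iota_1,\iota_2,\dots$, so it is orthogonal to $\phi(s_0)$. The estimate is thus the unique solution of (3).

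By (9), its distance from $V$ is
$$\frac e{\sqrt{1-\nu^2}}\ge\frac{\gamma\nu\lambda}{\sqrt{1-\nu^2}}=\gamma\lambda\cot(2\pi/n).$$
The last assertion follows from Lemma 3.2(b). □

For instance, take $\gamma=0.95$, $n=1000$ and $\lambda=0.05$. The limiting root mean squared error exceeds $7$, while predicting zero has error $1$. White noise features have the same distribution at each single step, yet by Theorem 3.4(a) they cause no bias.

### 4.2. Two-state domain

Our second example meets the hypothesis of Theorem 3.5 and shows why the scale $\sqrt m$ can be the preferred one. Let the state $\varepsilon\in\{\pm1\}$ alternate deterministically. With $r^2=(1-\gamma)/(1+\gamma)$, take $\phi=1+r\varepsilon$ and $R=\varepsilon-r$. Then
$$V=\frac\varepsilon{1+\gamma}-\frac r{1-\gamma},\qquad w^\circ=-\frac{r\gamma}{1-\gamma},\qquad\|\phi w^\circ\|^2=\gamma^2\|V\|^2 .$$
Equation (7) reads
$$-\frac{2r\gamma\lambda+2(1-\gamma)w}{1-\gamma^2\lambda^2}=aw .$$
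So $w_{\lambda,0}=\lambda w^\circ$, and a positive $a$ shrinks the weight further. The basis is nondegenerately misspecified.

Here $w_{\rm TD}=0$, so the heavier penalties of Proposition 3.3 have limiting error $\|V\|^2$. With white noise and $\beta=b\sqrt m$, the best error tends to $(1-\gamma^2)\|V\|^2$ as $\rho\to\infty$. This is about ten times smaller when $\gamma=0.95$. Theorem 3.5 shows that $l_1$ approaches this value only logarithmically in $\rho$.

## 5. Related Work

Ghavamzadeh et al. (2011) bound the error of the $l_1$ fixed point on the sampled trajectory. In our normalization their penalty is of order $\sqrt{m\log k}$, which falls under Proposition 3.3. Their results are upper bounds and do not describe the fixed point at lighter penalties. The closest exact analysis is that of Brellmann et al. (2024), who treat $l_2$ regularized LSTD with random features in a proportional limit. Their deterministic resolvent plays the role of our filter $K$, but their method needs the closed form of the $l_2$ solution.

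Our proof follows the strategy that Bayati and Montanari (2012) used for the Lasso: construct approximate solutions by message passing, then transfer their properties to exact solutions. We start the iteration at its equilibrium variance, as Donoho and Montanari (2016) do, and rely on the state evolution theorem of Berthier et al. (2020). The TD equations are nonsymmetric and are not the stationarity conditions of a penalized loss, so our transfer step uses monotonicity.

The bias has a counterpart in econometrics, where persistent regressors are correlated with past errors (Nickell, 1981; Stambaugh, 1999). Mikusheva and Sølvsten (2023) show that many autocorrelated regressors can make ordinary least squares inconsistent for this reason. The observation that forward filtering preserves the validity of instruments is due to Hayashi and Sims (1983). Theorems 3.4 and 4.1 concern penalized fixed points in which the data select the features, and Theorem 3.4 identifies exactly which spectra are harmless.

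In regression with independent samples, Wang et al. (2022) obtain the error $\sigma^2/\log(k/m)$ for minimum $l_1$ norm interpolation with noise variance $\sigma^2$. Muthukumar et al. (2020) prove a lower bound of order $\sigma^2m/k$ for all interpolators. Those costs can be avoided by regularizing more heavily. In Theorem 3.5 the same rates bind the best tuned penalty, because moving away from interpolation restores the approximation bias of TD. Optimizing an exact risk formula over convex penalties also appears in Celentano and Montanari (2022).

## 6. Conclusion

We found the limiting error of regularized TD fixed points on one on-policy trajectory with proportionally many Gaussian irrelevant features. When $l_1$ regularization selects a number of them proportional to $m$, the basis weights are consistent on all representable problems only for white noise. Persistent noise can make their error arbitrarily large. For white noise and a nondegenerately misspecified basis, Huber penalties improve the excess error from order $1/\log\rho$ to order $1/\rho$, which no admissible penalty beats. Finite-sample rates, non-Gaussian noise and off-policy data are not covered.

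## References

Bayati, M., & Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory*, 58.

Berthier, R., Montanari, A., & Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Information and Inference*, 9. arXiv:1708.03950.

Boyan, J. (2002). Technical update: Least-squares temporal difference learning. *Machine Learning*, 49.

Brellmann, D., Berthier, E., Filliat, D., & Frehse, G. (2024). On double descent in reinforcement learning with LSTD and random features. *ICLR*. arXiv:2310.05518.

Celentano, M., & Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50.

Donoho, D., & Montanari, A. (2016). High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probability Theory and Related Fields*, 166.

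Geist, M., Scherrer, B., Lazaric, A., & Ghavamzadeh, M. (2012). A Dantzig selector approach to temporal difference learning. *ICML*. arXiv:1206.6480.

Ghavamzadeh, M., Lazaric, A., Munos, R., & Hoffman, M. (2011). Finite-sample analysis of Lasso-TD. *ICML*.

Hayashi, F., & Sims, C. (1983). Nearly efficient estimation of time series models with predetermined, but not exogenous, instruments. *Econometrica*, 51.

Kolter, J. Z., & Ng, A. Y. (2009). Regularization and feature selection in least-squares temporal difference learning. *ICML*.

Mikusheva, A., & Sølvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

Muthukumar, V., Vodrahalli, K., Subramanian, V., & Sahai, A. (2020). Harmless interpolation of noisy data in regression. *IEEE Journal on Selected Areas in Information Theory*, 1.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica*, 49.

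Stambaugh, R. (1999). Predictive regressions. *Journal of Financial Economics*, 54.

Wang, G., Donhauser, K., & Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*. arXiv:2111.05987.

## Appendix. Proofs of Theorem 3.1 and Proposition 3.3

### A.1. The scalar equations

**Lemma A.1** *Let $H=E[\phi(s_0)\,((1-\gamma U)K(U)\phi(s_0))^T]$. Then $\|H\|_{\rm op}=O(1/(1+\kappa))$, and (3) has a unique solution. The quantities $\bar w,\chi,A,B$ are continuous in $\kappa$, (4) holds, and (5) has a positive solution.*

**Proof** On the circle, $\mu$ is bounded and $\operatorname{Re}\mu\ge(1-\gamma)\min f>0$. Thus $|K|\asymp1/(1+\kappa)$. The functions
$$\mu K=\frac1{\mu^{-1}+\kappa},\qquad(1-\gamma z)K=\frac1{(1-\gamma z)^{-1}+\kappa f}$$
have both real part and modulus of order $1/(1+\kappa)$. This gives the bounds on $\chi$ and $\|H\|_{\rm op}$, and also $w^THw\ge c|w|^2/(1+\kappa)$.

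Equation (3) is $(H+\alpha I)\bar w=E[\phi(s_0)K(U)R(s_0)]$. Its solution is therefore unique, continuous and uniformly bounded. The quadratic $\|\delta_0(w)\|^2$ has a positive minimum, so $A\asymp\|\delta_0(\bar w)\|^2\asymp1$. Also, $\lambda=1-\langle K\rangle$ is less than one and tends to one. For $\kappa>0$,
$$\lambda(1-\lambda B)=\big\langle\operatorname{Re}(\kappa\mu K)-|\kappa\mu K|^2\big\rangle=\kappa\big\langle|K|^2\operatorname{Re}\mu\big\rangle>0.\tag{10}$$
This proves (4).

To solve (5), write $\sigma^2=A/(1-u\lambda B)$ with $u\in[0,1]$, and consider
$$F_1=\rho E\eta'(\sigma Z)-\lambda,\qquad F_2=A+B\min\{\rho E\eta(\sigma Z)^2,\lambda\sigma^2\}-\sigma^2 .$$
Both are continuous in $(\kappa,u)$, since $E\eta'(\sigma Z)=E[Z\eta(\sigma Z)]/\sigma$. We have $F_2\ge0$ at $u=0$ and $F_2\le0$ at $u=1$. At $\kappa=0$ we have $F_1>0$, because $\eta\not\equiv0$.

If $|\eta(y)|>\epsilon$, convexity gives $\chi|y|\ge\chi|y-\eta(y)|\ge h(\epsilon)/\epsilon$. Hence, for every $\epsilon>0$,
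$$E\eta'(\sigma Z)\le\epsilon/\sigma+E\big[Z^2;\ \chi\sigma|Z|\ge h(\epsilon)/\epsilon\big].$$
As $\kappa\to\infty$, (10) gives $\sigma^2=O(\kappa)$, so $\chi\sigma\to0$, while $\sigma$ stays bounded below. Thus $F_1\to-1$ uniformly in $u$.

The Poincaré–Miranda theorem gives a common zero of $F_1$ and $F_2$, necessarily with $\kappa>0$. At this zero the Poincaré inequality gives $\rho E\eta(\sigma Z)^2\le\lambda\sigma^2$, so (5) holds. □

### A.2. Two matrix lemmas

From now on, fix a solution of (5). Condition on a trajectory along which all finite words have their stationary frequencies, which holds almost surely. Let $\Gamma=(c_{i-j})_{i,j\le m}$, whose eigenvalues lie between $\min f$ and $\max f$. Write $G=\sqrt m\,\Gamma^{1/2}W$, where $W$ has independent $\mathcal N(0,1/m)$ entries, and set
$$Y=X/\sqrt m,\qquad L=I-\gamma S,\qquad M=\Gamma^{1/2}L\Gamma^{1/2},\qquad Q=(I+\kappa M)^{-1}.$$
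Note that $v^TLv\ge(1-\gamma)|v|^2$.

For a real Laurent polynomial $g_0$, let $T(g_0)$ be the matrix whose $(t,t+n)$ entry is the coefficient of $z^n$. A sequence of $m\times m$ matrices $F$ has *symbol* $g$ if, for each $\epsilon>0$, there is a $g_0$ with $\sup|g-g_0|\le\epsilon$ and
$$F=T(g_0)+E_1+E_2 .$$
Here $\|E_1\|_{\rm op}\le\epsilon$, and $E_2$ has $O(1)$ nonzero entries, each of size $O(1)$.

**Lemma A.2** *Symbols respect sums and products, and transposition conjugates them. The matrices $\Gamma^{\pm1/2},M,Q$ have symbols $f^{\pm1/2},\mu,K$. If $F$ has symbol $g$, and $a_t,a_t'$ are fixed functions of $(s_t,s_{t+1})$, then*
$$m^{-1}\operatorname{tr}F\to\langle g\rangle,\qquad m^{-1}a^TFa'\to E[a_0\,g(U)a_0'] .$$

**Proof** We have $\|T(g_0)\|_{\rm op}\le\sup|g_0|$, and $T(g_0)T(g_1)$ differs from $T(g_0g_1)$ in $O(1)$ entries. So symbols respect the stated operations, as well as limits that are uniform in $m$.

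The matrices $S$ and $\Gamma$ have symbols $z$ and $f$. Uniform polynomial approximation handles $\Gamma^{\pm1/2}$. For $Q$, use the series $\epsilon\sum_n(I-\epsilon(I+\kappa M))^n$. For small $\epsilon$ it converges uniformly in $m$, and its scalar counterpart converges uniformly on the circle. The two limits hold for $T(g_0)$ by the choice of trajectory, and follow in general by approximation. □

**Lemma A.3** *For each $\ell\in(0,1)$ there is a constant $C$ such that, with probability tending to one, $\|W\|_{\rm op},\|Y\|_{\rm op}\le C$ and*
$$|\xi|\le C\big(|Y\xi|+|x_{J^c}|\big)$$
*for all $\xi=(\xi_1,x)\in\mathbb R^d\times\mathbb R^k$ and all $J\subseteq\{1,\dots,k\}$ with $|J|\le\ell m$.*

**Proof** The norm bounds are standard. Say $\|W\|_{\rm op}\le C_0$. Let $\Pi$ project onto the orthogonal complement of the range of $\Gamma^{-1/2}\tilde\Phi$. For a fixed unit vector $x$, bounding the Gaussian density gives
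$$\Pr(|\Pi Wx|\le2\epsilon)\le(C_1\epsilon)^{m-d}.$$
The unit vectors with at most $\ell m$ nonzero entries have an $(\epsilon/C_0)$-net of size at most $2^k(3C_0/\epsilon)^{\ell m}$. Since $\ell<1$, a union bound with $\epsilon$ small shows that $|\Pi Wx|\ge\epsilon|x|$ for all such sparse $x$.

Now $\Pi Wx=\Pi\Gamma^{-1/2}Y\xi$, so $|x|\le C|Y\xi|$ for sparse $x$. Since $\tilde\Phi^T\tilde\Phi/m\to E[\phi\phi^T]\succ0$, we also have $|\xi_1|\le C(|Y\xi|+|x|)$. For general $\xi$, apply these bounds to $(\xi_1,x_J)$. □

### A.3. Approximate fixed points

We use the following case of Theorem 1 and Corollary 2 of Berthier et al. (2020).

*State evolution.* Let $e_t:\mathbb R^k\to\mathbb R^k$ and $g:\mathbb R^m\to\mathbb R^m$ be deterministic and Lipschitz uniformly in $m$. Let $u^0=\bar u^0$ be deterministic, with $|u^0|^2/k$ convergent. Define centered Gaussian sequences $(\bar v^t)_{t\ge0}$ and $(\bar u^t)_{t\ge1}$ with i.i.d. coordinates by
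$$E\bar v_1^s\bar v_1^t=\lim\tfrac1mE\,e_s(\bar u^s)^Te_t(\bar u^t),\qquad E\bar u_1^{s+1}\bar u_1^{t+1}=\lim\tfrac1mE\,g(\bar v^s)^Tg(\bar v^t).$$
Assume that these limits exist for all choices of covariance of the Gaussian arguments, and that the resulting variances are positive. Let $\mathsf b_t$ and $\mathsf d_t$ be the limits of $m^{-1}E\operatorname{div}e_t(\bar u^t)$ and $m^{-1}E\operatorname{div}g(\bar v^t)$. Iterate
$$v^t=We_t(u^t)-\mathsf b_t\,g(v^{t-1}),\qquad u^{t+1}=W^Tg(v^t)-\mathsf d_t\,e_t(u^t),$$
with $g(v^{-1})=0$. Then any uniformly pseudo-Lipschitz function of finitely many iterates differs by $o_P(1)$ from its expectation at the Gaussian sequences. We need this only for normalized linear and quadratic functions of $e_t(u^t)$ and $g(v^t)$, and for coordinate averages of Lipschitz functions of $u^t$.

Let $\tilde\delta=\tilde R-L\tilde\Phi\bar w$. Its entries are $\delta_t(\bar w)$, apart from a bounded change in the last one. Take $u^0=\sqrt{N/\rho}\,\mathbf 1$, let $e_0$ be the identity, let $e_t=\eta$ coordinatewise for $t\ge1$, and put
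$$g(v)=\chi^{-1}Q(\Gamma^{1/2}\tilde\delta-Mv).$$
By Lemma A.2, $\mathsf d_t=-1$ and $m^{-1}E\,g(\bar v^s)^Tg(\bar v^t)\to A+B\,E\bar v_1^s\bar v_1^t$. By (5) and induction, each $\bar v_1^t$ has variance $N$. For $t\ge1$, each $\bar u_1^t$ has variance $\sigma^2$ and $\mathsf b_t=\lambda$. The hypotheses hold. With $x^t=e_t(u^t)$ and $g^t=g(v^t)$, the iteration is
$$v^t=Wx^t-\lambda g^{t-1},\qquad u^{t+1}=W^Tg^t+x^t.\tag{11}$$

Call a family of vectors indexed by $t$ *negligible* if there are numbers $\epsilon_t\to0$ such that the $t$-th vector has norm at most $\epsilon_t\sqrt m$ with probability tending to one.

Let $D_t$ be the limit of $|x^t-x^{t-1}|^2/m$. Then $|g^t-g^{t-1}|^2/m$ tends to $BD_t=E(\bar u_1^{t+1}-\bar u_1^t)^2$. For centered jointly Gaussian $y,y'$ of equal variance and correlation $r$,
$$E(\eta(y)-\eta(y'))^2\le E\eta'(y)^2\cdot E(y-y')^2 .$$
This follows from the Hermite expansion and $1-r^n\le n(1-r)$. Since $\rho E\eta'(\sigma Z)^2\le\lambda$, we get $D_{t+1}\le\lambda BD_t$. So $x^t-x^{t-1}$ and $g^t-g^{t-1}$ are negligible.

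Put $\xi^t=(\sqrt m\,\bar w,x^t)$ and $r^t=\tilde R-LY\xi^t$. By (11) and $\lambda=\kappa\chi$,
$$\Gamma^{1/2}r^t=\Gamma^{1/2}\tilde\delta-MWx^t=\chi g^t+\lambda M(g^t-g^{t-1}).$$
We examine the two blocks of $Y^Tr^t$.

Up to negligible terms, its last $k$ coordinates equal $\chi W^Tg^{t-1}=\chi(u^t-x^{t-1})$, and hence $\chi(u^t-x^t)$. The latter vector lies in $\partial h(x^t)$, coordinatewise, by the definition of $\eta$.

Up to negligible terms, its first $d$ coordinates equal $\chi\tilde\Phi^T\Gamma^{-1/2}g^t/\sqrt m$. State evolution, Lemma A.2 and (3) give
$$\frac\chi m\tilde\Phi^T\Gamma^{-1/2}g^t=\frac1m\tilde\Phi^T\Gamma^{-1/2}Q\Gamma^{1/2}\tilde\delta+o_P(1)\to\alpha\bar w .$$
By convexity and $h(x)/x^2\to\alpha/2$, every subgradient of $h$ at $\sqrt m\,\bar w_i$ is $\alpha\sqrt m\,\bar w_i+o(\sqrt m)$.

We have therefore found $c^t\in\partial h(\xi^t)$, with last block $\chi(u^t-x^t)$, such that
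$$\mathbf e^t=Y^Tr^t-c^t\quad\text{is negligible.}\tag{12}$$

### A.4. Exact fixed points

**Proof of Theorem 3.1** Let $\hat\xi=\sqrt m\,\hat q=(\sqrt m\,\hat w,\hat x)$ be any fixed point. Its optimality condition is
$$\hat c=Y^T(\tilde R-LY\hat\xi)\in\partial h(\hat\xi).$$

*Boundedness.* Convexity gives
$$0\le\sum_jh(\hat\xi_j)\le\hat c^T\hat\xi\le|\tilde R|\,|Y\hat\xi|-(1-\gamma)|Y\hat\xi|^2 .$$
So $|Y\hat\xi|=O(\sqrt m)$. Since $h(x)\ge h(1)(|x|-1)$, we also have $\sum_j|\hat\xi_j|=O(m)$. Outside its $\lfloor m/2\rfloor$ largest entries, $\hat x$ therefore has norm $O(\sqrt m)$. Lemma A.3 gives $|\hat\xi|=O(\sqrt m)$. Hence $\Delta=\hat\xi-\xi^t$ has norm $O(\sqrt m)$, with a constant independent of $t$.

*Fitted values.* We have $\hat c-c^t=\mathbf e^t-Y^TLY\Delta$. Monotonicity of $\partial h$ gives $(\hat c-c^t)^T\Delta\ge0$, so
$$(1-\gamma)|Y\Delta|^2\le|\mathbf e^t|\,|\Delta|.\tag{13}$$
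By (12), both $Y\Delta$ and $\hat c-c^t$ are negligible.

*Weights.* On the last $k$ coordinates put $\hat u=\hat x+\hat c/\chi$, so that $\hat x=\eta(\hat u)$. The function $\eta^c(y)=y-\eta(y)$ is nondecreasing, and $\eta^c(\hat u)-\eta^c(u^t)$ is negligible. Fix $\lambda<\ell'<\ell<1$ and $a>0$, and define the closed sets
$$\mathcal F_\epsilon=\big\{y:\ \min\{\eta^c(y+a)-\eta^c(y),\ \eta^c(y)-\eta^c(y-a)\}\le\epsilon\big\}.$$
They decrease to $\mathcal F_0$ as $\epsilon\downarrow0$, and $\eta'=1$ almost everywhere on $\mathcal F_0$. Thus $\rho\Pr(\sigma Z\in\mathcal F_0)\le\lambda$, and we can choose $\epsilon>0$ with $\rho\Pr(\sigma Z\in\mathcal F_\epsilon)<\ell'$.

Let $J$ be the set of indices with $u_j^t\in\mathcal F_\epsilon$ or $|\eta^c(\hat u_j)-\eta^c(u_j^t)|>\epsilon$. The empirical law of $u^t$ tends to that of $\sigma Z$, so at most $\ell'm$ indices are of the first kind. For large $t$, at most $(\ell-\ell')m$ are of the second kind. Both statements hold with probability tending to one.

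For $j\notin J$, monotonicity of $\eta^c$ gives $|\hat u_j-u_j^t|\le a$, and so $|\hat x_j-x_j^t|\le a$. Lemma A.3 yields
$$|\Delta|\le C\big(|Y\Delta|+a\sqrt k\big),$$
where $C$ does not depend on $a$. Since $a$ is arbitrary, $\Delta$ is negligible. As $|x^t|^2/m\to N$, we conclude that $\hat w\to\bar w$ and $|\hat\theta|^2\to N$. None of the events used depends on the choice of fixed point.

Finally, $\hat u-u^t$ is now negligible, so the empirical law of $\hat u$ also tends to that of $\sigma Z$. For $l_1$, we have $\hat x_j\ne0$ exactly when $|\hat u_j|>b/\chi$. Thus $p/m\to\rho\Pr(\sigma|Z|>b/\chi)=\lambda$. □

**Proof of Proposition 3.3** Here $h(x)=b_m|x|$, with $b_m\to\infty$ and $b_m=o(\sqrt m)$. Replace $\xi^t$ by $\xi^*=(\sqrt m\,w_{\rm TD},0)$.

The first block of $Y^T(\tilde R-LY\xi^*)$ is $o(\sqrt m)$, as is any subgradient on that block. The second block has independent centered Gaussian entries of bounded variance. Clipping them to $[-b_m,b_m]$ changes the vector by $o_P(\sqrt m)$. So the optimality condition holds at $\xi^*$ up to an error $o_P(\sqrt m)$.

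The boundedness argument applies because $h(x)\ge|x|$ for large $m$, and (13) gives $|Y(\hat\xi-\xi^*)|=o_P(\sqrt m)$. Moreover, $p\,b_m^2\le|\hat c|^2=O(m)$, so $p/m\to0$. Applying Lemma A.3 with $J$ the support of $\hat x$ gives $|\hat\xi-\xi^*|=o_P(\sqrt m)$. □
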